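# Minimax Error for Sampling from Lipschitz Consistency Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Chen and Feng (2023) bounded the sampling error of an $L$-Lipschitz consistency model with consistency error $\varepsilon_{\rm cm}$, distilled from a score model with $L^2$ error $\varepsilon_{\rm sc}$. We ask how far any sampler can improve on their bounds, given unlimited access to the consistency model. We keep their assumptions and take a fine training grid, dimension $d\ge3$, large $L$, and $\varepsilon_{\rm cm}+L\varepsilon_{\rm sc}\le1$. The data class must allow a score Lipschitz constant $L_s$ that is logarithmic in $L$ and the inverse error, and a second moment of $d+L+L_s$.

In this regime, (1) the minimax $W_2$ error is $\Theta((\varepsilon_{\rm cm}+L\varepsilon_{\rm sc})\log L)$, so their multistep sampler is optimal, logarithm included. (2) Their total variation bound is not optimal: for $\varepsilon_{\rm cm}=0$ and small $\varepsilon_{\rm sc}$, the minimax error is $\Theta(\sqrt{L\log L}\,\varepsilon_{\rm sc})$. This can still be $\sqrt L$ times the error of the score model's own sampler, so distillation with zero loss can destroy information. Separately, we show that if only the exact consistency function is assumed Lipschitz, no sampler has a uniform guarantee, even for Gaussian data.

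## 1 Introduction

Diffusion models (Song et al., 2021) generate data by integrating a differential equation driven by a learned score. Consistency models (CMs; Song et al., 2023) learn the solution map of that equation. In consistency distillation, a score model, the *teacher*, supplies short steps of the equation. The CM, or *student*, is trained to give the same output at both ends of each step. Samples are then drawn from the student.

Lyu et al. (2023) gave the first convergence guarantees for this procedure. Their bounds multiply the teacher's error by the Lipschitz constant $L$ of the student, and their multistep bounds carry a further factor $\log L$. Their conclusion proposes replacing $L$ by the Lipschitz constant of the exact consistency function.

These factors could come from the proof or from the choice of sampler. They could also reflect information that the student does not contain. We separate these possibilities by asking how far apart two data distributions can be when one student is valid for both.

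### 1.1 Our contributions

We use the two data assumptions of Lyu et al.:

**A1** The scores of the forward process are $L_s$-Lipschitz.

**A2** The data have second moment at most $m_2^2$.

**Theorem 1** (informal; see Theorems 2 and 3). *Suppose the grid is fine, $d\ge3$, $L$ is large, $\varepsilon_{\rm cm}+L\varepsilon_{\rm sc}\le1$, and $L_s,m_2$ are at least as large as in (2) below. The best worst-case $W_2$ error of a sampler that knows the whole student has order*
$$(\varepsilon_{\rm cm}+L\varepsilon_{\rm sc})\log L .$$
*If $\varepsilon_{\rm cm}=0$ and $\varepsilon_{\rm sc}\le L_s^{-1}(L\log 2L)^{-3/2}$, the best worst-case total variation (TV) error has order $\sqrt{L\log L}\,\varepsilon_{\rm sc}$.*

The lower bounds cover every noise schedule and every post-processing, with any number of network calls.

**One student for two distributions.** We construct a student with fine teeth of slope about $L$ in two auxiliary coordinates. A teacher error of size $\varepsilon_{\rm sc}$ along the teeth moves the output at speed $L\varepsilon_{\rm sc}$. The student is also many-to-one in these coordinates, so teachers for different data distributions can distill to exactly the same student.

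**The logarithm is necessary.** We construct a distribution whose mass is spread evenly over about $\log L$ scales, with a bottleneck at the origin. Noise erases the sign of a sample at rate $O(1/\log L)$. Moving mass across the bottleneck therefore changes the consistency equation only slightly at each noise level. This works even with an exact teacher.

**The TV error has a square-root rate.** The Langevin-corrected bound of Lyu et al. is linear in $L$. We give a sampler, using only the student and polynomially many calls, that matches our lower bound for small errors.

**The Lipschitz condition cannot be moved.** Two unit-covariance Gaussians, arbitrarily far apart, can share a student with zero consistency loss and arbitrarily accurate teachers, provided $L$ is large enough. Their exact consistency functions are translations.

### 1.2 Prior works

**Upper bounds for CMs.** Our $W_2$ upper bound is Corollary 6 of Lyu et al. (2023), and we use their Lemma 14 to extract a score from the student. Li et al. (2024a) study consistency training, and Dou et al. (2024) study statistical rates. Y. Chen et al. (2025) avoid Lipschitz assumptions for bounded data by measuring consistency along the exact flow. Jain et al. (2025) prove KL bounds for two-time flow maps. Our use of noise injection to control divergences follows these last two works.

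Spagnoletti et al. (2026) place the stability assumption on the exact flow, but assume uniform approximation error. Theorem 5 shows that the $L^2$ training errors cannot replace that assumption.

**Negative results.** Sabour et al. (2025) give a CM for which additional sampling steps hurt. Li et al. (2024b) and Zhou (2026) show that $L^2$-accurate scores do not ensure convergence of ODE samplers, in TV and in Wasserstein distance respectively. These results concern particular samplers. Xun and Price (2026) bound the number of score queries that any sampler needs, and Giapitzakis et al. (2026) study how well an imperfect score determines the data. We know of no earlier lower bound for arbitrary samplers under the assumptions of Lyu et al.

**Ideas we borrow.** It is well known that a bottleneck hides mode weights from the low-noise score (Song and Ermon, 2019; Koehler et al., 2023). Converting $W_2$ error to TV error by Langevin dynamics comes from S. Chen et al. (2023b). Koehler et al. (2024) analyze Langevin dynamics spectrally for multimodal targets. Our Lemma 9 is a tool assembled from standard semigroup estimates, and we claim no novelty for it.

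## 2 Preliminary

### 2.1 Diffusion Models

Let $p$ be the data distribution on $\mathbb R^d$. Let $p_t$ be the law of $X_t=e^{-t}X_0+\sqrt{1-e^{-2t}}\,\xi$, where $X_0\sim p$ and $\xi\sim\gamma_d=\mathcal N(0,I_d)$ are independent. We write $Q_t$ for this Ornstein–Uhlenbeck kernel. The probability flow ODE
$$\dot x_t=-x_t-\nabla\log p_t(x_t)\tag{1}$$
has the same marginals $p_t$.

Fix a grid $0<\delta=t_1<\dots<t_N=T$ and put $h_n=t_{n+1}-t_n$. Let $\Phi_n$ be the flow of (1) from $t_{n+1}$ back to $t_n$. A *teacher* is a sequence of maps $s_n:\mathbb R^d\to\mathbb R^d$. Its exponential-integrator step is
$$\Psi_n(x)=e^{h_n}x+(e^{h_n}-1)s_{n+1}(x).$$

### 2.2 Consistency Models

The exact consistency function $f_n^{\rm ex}=\Phi_1\circ\dots\circ\Phi_{n-1}$ pushes $p_{t_n}$ to $p_\delta$. A *student* is a sequence $f=(f_n)_{n\le N}$ of maps with $f_1=\mathrm{id}$. Distillation is *exact* if $f_{n+1}=f_n\circ\Psi_n$ everywhere, for all $n$.

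For $r>0$, let $n(r)$ be the first index with $t_n-\delta\ge r$. A *call at level $r$* applies the kernel $Q_{t_{n(r)}-\delta}$ and then the map $f_{n(r)}$. Multistep consistency sampling is a sequence of such calls.

## 3 Main Results

Notation is collected in Appendix A.

### 3.1 Assumptions

Assumptions 1–5 are those of Lyu et al., whose $L_f$ is our $L$.

**Assumption 1.** $\mathbb E_p|X_0|^2\le m_2^2$.

**Assumption 2.** $\nabla\log p_t$ is $L_s$-Lipschitz for $t\in[0,T]$, where $L_s\ge1$.

**Assumption 3.** $\|s_n-\nabla\log p_{t_n}\|_{L^2(p_{t_n})}\le\varepsilon_{\rm sc}$ for all $n$.

**Assumption 4.** $\|f_{n+1}-f_n\circ\Psi_n\|_{L^2(p_{t_{n+1}})}\le\varepsilon_{\rm cm}h_n$ for all $n<N$.

**Assumption 5.** Every $f_n$ is $L$-Lipschitz.

A triple $(p,s,f)$ satisfying these is *admissible*. Put
$$\zeta=\varepsilon_{\rm cm}+\varepsilon_{\rm sc},\qquad \eta=\varepsilon_{\rm cm}+L\varepsilon_{\rm sc},\qquad \rho=\eta/\zeta\in[1,L].$$
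The next assumption is in force throughout. It makes discretization error negligible, and it allows the two-stage grid of Lyu et al. with a small enough step.

**Assumption 6.** For a large absolute constant $L_0$ and a small one $c_1$, we have $0<\zeta\le1$, $L\ge L_0$, $T\ge3\log L$, and
$$\delta,\ \max_nh_n\ \le\ h:=\frac{c_1\zeta^2}{L^2L_s^3(d+m_2^2)}.$$

A *sampler* is any rule that assigns a law $q_f$ to each student $f$. It may depend on the grid and on all the parameters. For $\mathsf d\in\{W_2,\mathrm{TV}\}$, the minimax error is
$$\mathcal R_{\mathsf d}=\inf_{\text{samplers}}\ \sup_{(p,s,f)\text{ admissible}}\mathsf d(q_f,p).$$
The lower bounds in Theorems 2 and 3 require
$$d\ge3,\qquad \eta\le1,\qquad L_s\ge C_1\log(L/\zeta),\qquad m_2^2\ge d+L+L_s,\tag{2}$$
where $C_1$ is an absolute constant. The upper bounds do not need (2).

### 3.2 Multistep Consistency Sampling is optimal in $W_2$

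**Theorem 2** (see Section B.2 of Appendix). *Under (2),*
$$\mathcal R_{W_2}\asymp(\varepsilon_{\rm cm}+L\varepsilon_{\rm sc})\log L .$$

The upper bound is attained by the constant-level sampler of Lyu et al., with logarithmically many calls. Unlimited access to the student improves its worst-case error by at most a constant factor.

### 3.3 The optimal TV error

Corollary 8 of Lyu et al. gives TV error of order $\sqrt{L_s}\,\eta\log L$, apart from discretization terms. For small errors, the optimal rate is the geometric mean of $\eta$ and $\zeta$, times the square root of a logarithm.

**Theorem 3** (see Sections B.3 and B.4 of Appendix). *Under (2),*
$$\sqrt{\eta\zeta\log(2\rho)}+\frac{\eta^2}{\log(2/\zeta)}\ \lesssim\ \mathcal R_{\rm TV}\ \lesssim\ \sqrt{\eta\zeta\log(2\rho)}+L_s\eta^2\log^2(2\rho).$$
*In particular, $\mathcal R_{\rm TV}\asymp\sqrt{\eta\zeta\log(2\rho)}$ when $L_s^2\eta^2\rho\log^3(2\rho)\le1$. The upper bound is attained with $O\big(\log(1/h)+\rho\log(2\rho)L_s^2d/\zeta^2\big)$ evaluations of the student.*

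**Remark 1.** If $\varepsilon_{\rm cm}\le\varepsilon_{\rm sc}$, distillation is exact in all our examples. The lower bounds then hold even if the sampler also receives the teacher at every time $t_n\le1$, which includes the score used by the Langevin corrector of Lyu et al. Both facts follow from Lemma 6.

A sampler with the whole teacher can do much better.

**Corollary 4** (see Section B.5 of Appendix). *Let $d=3$, $\varepsilon_{\rm cm}=0$ and $\varepsilon_{\rm sc}=\varepsilon=L^{-2}$. Take the smallest $L_s,m_2$ allowed by (2), and the grid $t_n=nh$ with $3\log L\le T\le4\log L$. Then*
$$\mathcal R_{\rm TV}\asymp\varepsilon\sqrt{L\log L}.$$
*On every admissible triple, the DDPM sampler run with the teacher has TV error $\lesssim\varepsilon\sqrt{\log L}$.*

### 3.4 A Lipschitz exact consistency function is not enough

For the data in the next theorem, the score is $1$-Lipschitz and every $f_n^{\rm ex}$ is a translation.

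**Theorem 5** (see Section B.5 of Appendix). *Let $d\ge3$. There is an absolute constant $C_2$ such that the following hold.*

1. *If $m_2^2\ge d$, some admissible triple with $p=\gamma_d$ has one-step error $W_2(f_N\sharp\gamma_d,p)\gtrsim T\eta$.*
2. *If $\mu\ge C_2\sqrt{\log(2/\zeta)}$, $\eta\ge C_2\mu$ and $m_2^2\ge d+\mu^2$, then $\gamma_d$ and $\mathcal N(\mu e_1,I_d)$ belong to admissible triples with the same student. Every sampler has $W_2$ error at least $\mu/2$ on one of them.*

Part 1 shows that the term $T(\varepsilon_{\rm cm}+L\varepsilon_{\rm sc})$ in the one-step bound of Lyu et al. (their Corollary 4) is attained on standard Gaussian data.

For part 2, fix $\varepsilon_{\rm cm}=0$, any $\varepsilon_{\rm sc}\in(0,1]$ and any large $\mu$. Then take $L$ large and any sufficiently fine grid. The error is at least $\mu/2$, so the replacement proposed in their conclusion is impossible without a further assumption.

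## 4 Conclusion

Under (2) and on fine grids, the multistep $W_2$ bound of Lyu et al. equals, up to constants, the uncertainty that the student leaves about the data. For small errors, the dependence of their TV bound on $L$ improves to a square root and no further.

Our results have three limitations. First, they say nothing about the sharpness of the discretization term. Second, our teachers are continuous but highly oscillatory, and the example for the logarithm has variance polynomial in $L$. Smooth teachers or data of bounded diameter may allow better rates. Third, our TV sampler uses polynomially many calls, and we do not know whether a few calls can attain the same rate.

## A Common Symbols

- $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.
- $F\sharp\nu$ is the push-forward of $\nu$ by $F$. For a Markov kernel $P$, $\nu P$ is the law after one step from $\nu$.
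- $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $a_+=a\vee0$.
- $\varphi$ is the standard normal density on $\mathbb R$, and $c_0=1/50$.
- A prime on a function of $(t,x)$ denotes the derivative in $x$.

## B Proofs

### B.1 Standard estimates

We use the score perturbation lemma (S. Chen et al., 2023b, Lemma 1; restated as Lemma 11 of Lyu et al.). Under Assumption 2, a solution of (1) with $x_t\sim p_t$ satisfies
$$\mathbb E\big|\tfrac{d}{dt}[\nabla\log p_t(x_t)]\big|^2\lesssim L_s^2d\,(L_s+1/t).$$
Let $\Psi_n^{\rm ex}$ be the integrator step with the exact score. By (1),
$$x_{t_n}=e^{h_n}x_{t_{n+1}}+\int_{t_n}^{t_{n+1}}e^{t-t_n}\nabla\log p_t(x_t)\,dt.$$
By the lemma, the score along the trajectory varies by $O(L_s^{3/2}\sqrt{dh})$ in $L^2$ during one step. For small $c_1$, this gives
$$\|\Psi_n^{\rm ex}-\Phi_n\|_{L^2(p_{t_{n+1}})}\le c_0\zeta h_n/L.\tag{3}$$
An admissible triple therefore has $\|f_{n+1}-f_n\circ\Phi_n\|_{L^2(p_{t_{n+1}})}\le(\varepsilon_{\rm cm}+2L\varepsilon_{\rm sc}+\zeta)h_n$. Summing along the exact flow, as in Theorem 2 of Lyu et al., yields
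$$\|f_n-f_n^{\rm ex}\|_{L^2(p_{t_n})}\le3\eta(t_n-\delta).\tag{4}$$
For $n=n(r)$ with $r\ge h$, the right side is at most $6\eta r$.

Next, $\mathbb E_{p_t}|\nabla\log p_t|^2\le L_sd$, $\mathbb E_{p_t}|x|^2\le d+m_2^2$, and
$$\partial_tp_t/p_t=d+x\cdot\nabla\log p_t+\Delta\log p_t+|\nabla\log p_t|^2.$$
These bound $\|\partial_tp_t\|_{L^1}$ and the $L^2(p_t)$ speed of (1) by $O(L_s(d+m_2^2))$. Hence
$$W_2(p_t,p_{t'})+\mathrm{TV}(p_t,p_{t'})\lesssim\zeta\qquad\text{for }t,t'\in[0,10h].\tag{5}$$
Finally, synchronous coupling and convexity of KL give
$$W_2(\nu Q_r,\nu'Q_r)\le e^{-r}W_2(\nu,\nu'),\qquad \mathrm{KL}(\nu Q_r\|\nu'Q_r)\le\frac{W_2^2(\nu,\nu')}{2(e^{2r}-1)}.\tag{6}$$

### B.2 Proof of Theorem 2

We first reduce the construction to one dimension. A *profile* is a $C^1$ function $g:[\delta,T]\times\mathbb R\to\mathbb R$ with $g_\delta=\mathrm{id}$ and $1\le g_t'\le L/4$. Its *defect* for a law $p$ on $\mathbb R$ is its derivative along (1):
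$$\mathcal D_t(x)=\partial_tg_t(x)-\big(x+(\log p_t)'(x)\big)g_t'(x).$$
We say that $p$ *fits* $g$ if $p\otimes\gamma_{d-1}$ satisfies Assumptions 1 and 2 and
$$\|\mathcal D_t\|_{L^2(p_t)}\le\begin{cases}c_0\zeta,&t\le2,\\ c_0\eta,&t>2,\end{cases}\qquad\sup_{t,x}|\mathcal D_t(x)|\le L/\zeta.\tag{7}$$

**Lemma 6.** *Let $d\ge3$. For each profile $g$ there is a student $f$ with the following property. For every $p$ that fits $g$, some continuous teacher $s$ makes $(p\otimes\gamma_{d-1},s,f)$ admissible. If $\varepsilon_{\rm cm}\le\varepsilon_{\rm sc}$, distillation is exact and the maps $s_n$ with $t_n\le1$ do not depend on $p$.*

*Proof.* In coordinates beyond the third, use the identity student and the exact score $-x$, which cause no error. So assume $d=3$, with coordinates $(x,y,z)$.

*The student.* Put $\ell=L/4$ and $\lambda=c_0\zeta/\ell$. For $\alpha\in[0,1]$, let $\beta(\alpha)=\alpha\lambda(1-1/\ell)$. On $[0,\lambda]$ define a staircase and a tooth by
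$$S_\alpha(y)=\frac{\lambda\,(y-\beta(\alpha))_+}{\lambda-\beta(\alpha)},\qquad \psi(y)=\ell\,\big(y\wedge(\beta(1)-y)\big)_+.$$
Extend them by $S_\alpha(y+\lambda)=S_\alpha(y)+\lambda$ and $\psi(y+\lambda)=\psi(y)$. Both are $\ell$-Lipschitz, $S_0=\mathrm{id}$, and $0\le\psi\le c_0\zeta/2$. With $\alpha_n=1\wedge(t_n-\delta)$, set
$$f_n(x,y,z)=\big(g_{t_n}(x)+\alpha_n(\psi(y)+\psi(z)),\ S_{\alpha_n}(y),\ S_{\alpha_n}(z)\big).\tag{8}$$
Then $f_1=\mathrm{id}$, and each $f_n$ is $2\ell$-Lipschitz.

Now fix $p$. All norms below are in $L^2(p_{t_{n+1}}\otimes\gamma_2)$. The exact step has the form $\Phi_n(x,y,z)=(\Phi^1_n(x),y,z)$. The residual $r_n=g_{t_{n+1}}-g_{t_n}\circ\Phi_n^1$ is the integral of $\mathcal D_t$ along a trajectory over $[t_n,t_{n+1}]$, so it is controlled by (7).

We construct a continuous map $\Theta_n(x,y,z)=(\hat x,\hat y,\hat z)$, close to $\Phi_n$, such that $f_n\circ\Theta_n=f_{n+1}$. It suffices to choose $\hat y,\hat z$ so that the last two coordinates agree. Since $g'_{t_n}\ge1$, the first coordinate then determines $\hat x$ uniquely, and
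$$|\hat x-\Phi_n^1(x)|\le\big|r_n(x)+\alpha_{n+1}(\psi(y)+\psi(z))-\alpha_n(\psi(\hat y)+\psi(\hat z))\big|.\tag{9}$$

*Early steps, $\alpha_n<1$.* Here $t_{n+1}\le2$, so $\|r_n\|\le c_0\zeta h_n$. Write $\beta=\beta(\alpha_n)$ and $\bar\beta=\beta(\alpha_{n+1})$. Let $\hat y=y\wedge\beta$ on $[0,\bar\beta]$, and let $y\mapsto\hat y$ map $[\bar\beta,\lambda]$ affinely and increasingly onto $[\beta,\lambda]$. Repeat this in every period, and define $\hat z$ in the same way.

Then $S_{\alpha_n}(\hat y)=S_{\alpha_{n+1}}(y)$ and $|\hat y-y|\le\lambda h_n$. In particular, $|S_{\alpha_{n+1}}-S_{\alpha_n}|\le\ell\lambda h_n=c_0\zeta h_n$. From (9) and (8),
$$\|\Theta_n-\Phi_n\|\le5c_0\zeta h_n,\qquad\|f_{n+1}-f_n\circ\Phi_n\|\le4c_0\zeta h_n.\tag{10}$$
This $\Theta_n$ does not depend on $p$.

*Late steps, $\alpha_n=1$.* Now $\|r_n\|\le c_0\eta h_n$. By (7) and Assumption 6,
$$|r_n|/\ell\le4h/\zeta\le\omega:=\lambda/(8\ell).$$
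Let $E$ be the periodic set consisting of the peak $\beta(1)/2$ and the interval $[\beta(1),\lambda]$. Choose a continuous periodic $\theta:\mathbb R\to[0,1]$ that vanishes within distance $\omega$ of $E$ and equals $1$ at distance at least $2\omega$. Where $\theta(y)>0$, the function $\psi$ is affine with slope $\pm\ell$ on $[y-\omega,y+\omega]$, and $S_1$ is constant there. Define
$$\hat y=y+\frac{\theta(y)\,r_n(x)}{\psi'(y)},\qquad\hat z=z+\frac{(1-\theta(y))\,\theta(z)\,r_n(x)}{\psi'(z)},$$
where a fraction with zero numerator is zero. The last two coordinates agree, and the right side of (9) equals $(1-\theta(y))(1-\theta(z))|r_n(x)|$. Also $|\hat y-y|+|\hat z-z|\le|r_n(x)|/\ell$.

The set $\{\theta<1\}$ has length at most $\lambda/\ell+8\omega=2\lambda/\ell$ per period. Since $\sum_k\varphi(y+k\lambda)\le1/\lambda+\varphi(0)\le2/\lambda$, its Gaussian measure is at most $4/\ell$. Independence of $x,y,z$ gives
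$$\|\Theta_n-\Phi_n\|\le\frac5\ell\|r_n\|\le\frac{20c_0\eta h_n}{L},\qquad\|f_{n+1}-f_n\circ\Phi_n\|=\|r_n\|\le c_0\eta h_n.\tag{11}$$

*The teacher.* At an early step with $\varepsilon_{\rm sc}\ge\zeta/2$, or a late step with $L\varepsilon_{\rm sc}\ge\eta/2$, put
$$s_{n+1}=\frac{\Theta_n-e^{h_n}\mathrm{id}}{e^{h_n}-1}.$$
Then $\Psi_n=\Theta_n$, so the consistency error vanishes. The score error is at most $\|\Theta_n-\Psi_n^{\rm ex}\|/h_n$, which is at most $42c_0\varepsilon_{\rm sc}$ by (3), (10) and (11).

At every other step, use the exact score. At such a step $\varepsilon_{\rm cm}>\zeta/2$ if it is early, and $\varepsilon_{\rm cm}>\eta/2$ if it is late. The same three estimates bound the consistency error by $10c_0\varepsilon_{\rm cm}h_n$.

If $\varepsilon_{\rm cm}\le\varepsilon_{\rm sc}$, the first choice applies at every step. In that case put $s_1=(\partial_tg_\delta(x)-x,-y,-z)$, whose error is $\|\mathcal D_\delta\|_{L^2(p_\delta)}\le\varepsilon_{\rm sc}$. Otherwise let $s_1$ be the exact score. ∎

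Suppose two laws fit the same profile. A sampler outputs the same law for both, and taking the product with $\gamma_{d-1}$ preserves $W_2$ and TV. By the triangle inequality,
$$\mathcal R_{\mathsf d}\ge\tfrac12\mathsf d(p,\tilde p)\quad\text{whenever $p$ and $\tilde p$ fit one profile.}\tag{12}$$

**Lemma 7.** *There is an absolute constant $A_0$ such that, under (2), for every $A\in[\rho\vee A_0,L]$, two laws $p,\tilde p$ fit one profile and satisfy*
$$W_2(p,\tilde p)\gtrsim\eta\log A,\qquad\mathrm{TV}(p,\tilde p)\gtrsim\eta\sqrt{(\log A)/A}.$$

*Proof.* Write $A=M^{19}$, so that $M$ is large. Put $K=\log M$, $a=M^5$, $b=M^8$ and $R=M^9$, and note that $b^3/a=A$. Define
$$w(x)=\frac{a^2+x^2}{b^2+x^2}\Big(\frac1{\sqrt{b^2+x^2}}+\frac1R\Big),\qquad u(x)=\frac{x}{\sqrt{a^2+x^2}},$$
$$p(x)\propto w(x)e^{-x^2/2R^2},\qquad\tilde p=(1+mu)p,\qquad m=c_2\eta\sqrt{K/A}\le\tfrac12,$$
where $c_2$ is a small absolute constant. Since $p$ is even and $u$ is odd, $\tilde p$ is a probability density.

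*Step 1: the densities.* We have $w\asymp(a^2+x^2)/b^3$ for $|x|\le b$, $w\asymp1/|x|$ for $b\le|x|\le R$, and $w\asymp1/R$ for $|x|\ge R$. The normalizing constant therefore has order $K$. Also $w\le2(a^2+x^2)/b^3$ everywhere, and $u'=a^2(a^2+x^2)^{-3/2}$. Direct integration gives
$$|x|p(x)\lesssim\frac1K,\qquad\min_{[-R,R]}p\gtrsim\frac1{KM^{14}},\qquad\int_{-R}^R\frac{dx}{p}\lesssim KA,\qquad\int u'^2p\lesssim\frac1{KA}.\tag{13}$$
Moreover $p([-a,a])\lesssim(a/b)^3$, so $\int u^2p\ge1/4$. Both second moments are $O(R^2)$, hence at most $L$.

*Step 2: smoothness.* Let $v$ be either $w$ or $(1+mu)w$. In this step only, $p$ denotes the corresponding law. We have
$$|v'|\lesssim v/a,\qquad|v''|\lesssim v/a^2,\qquad\sup v/\inf v\le6M^7.$$
Put $R_t^2=e^{-2t}R^2+1-e^{-2t}$, $k_t=e^{-t}R^2/R_t^2$ and $\sigma_t^2=(1-e^{-2t})R^2/R_t^2$. Completing the square gives
$$p_t(x)\propto e^{-x^2/2R_t^2}\,\mathbb E\,v(k_tx+\sigma_t\xi),\qquad\xi\sim\gamma_1.$$
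The posterior density of $X_0$ given $X_t=x$ is proportional to $v(y)e^{-(y-k_tx)^2/2\sigma_t^2}$.

For $t\le2$, we have $k_t,\sigma_t\le e^2$. Differentiating under the expectation gives $|(\log p_t)''|\lesssim a^{-2}$, which is at most $1$ for large $M$.

For $t\ge2$, we have $k_t^2/\sigma_t^2\le2$ and
$$(\log p_t)''(x)=-\frac1{R_t^2}+\frac{k_t^2}{\sigma_t^2}\Big(\frac{\mathrm{Var}(X_0\mid X_t=x)}{\sigma_t^2}-1\Big).$$
The posterior density of $Y=(X_0-k_tx)/\sigma_t$ is at most $6M^7\varphi$. Jensen's inequality applied to $e^{Y^2/4}$ gives
$$\mathrm{Var}(X_0\mid X_t=x)\lesssim K\sigma_t^2.\tag{14}$$
Thus $|(\log p_t)''|\lesssim K$ for all $t$. By (2), Assumptions 1 and 2 hold for both laws.

*Step 3: the profile.* Let $g_t$ be the exact flow of $p$ from time $t$ to time $\delta$. Its defect for $p$ is zero.

By Step 2, $p/\varphi$ is log-convex. So is
$$(p_t/\varphi)(x)=\mathbb E\,(p/\varphi)\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi\big),$$
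since mixtures preserve log-convexity. Along a trajectory of (1), therefore,
$$\tfrac d{dt}\log p_t(x_t)=1+(\log p_t)''(x_t)\ge0.$$
The flow preserves quantiles, and $p_t\to\varphi$ uniformly. Let $x_\infty$ be the Gaussian quantile that corresponds to $x_0$. Change of variables gives
$$1\le g_t'(x_t)=\frac{p_t(x_t)}{p_\delta(x_\delta)}\le\frac{p_t(x_t)}{p(x_0)}\le\frac{\varphi(x_\infty)}{p(x_0)}.\tag{15}$$
For $|x_0|\le R$, the last ratio is $O(KM^{14})$ by (13).

For $x_0\ge R$, the tail mass $\kappa=p([x_0,\infty))$ satisfies $\kappa\asymp p(x_0)R^2/x_0$ and $\log(1/\kappa)\lesssim Kx_0^2/R^2$. The Gaussian tail estimate $\varphi(x_\infty)\lesssim\kappa\sqrt{\log(1/\kappa)}$ and symmetry give
$$g_t'(x_t)\lesssim R\sqrt K\qquad\text{if }|x_0|\ge R.\tag{16}$$
Hence $g_t'\lesssim KM^{14}$ everywhere. This is at most $A/4\le L/4$, so $g$ is a profile. For $t\le2$, Step 2 also gives $g'_t\le e^4$.

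*Step 4: the defect for $\tilde p$.* Conditional expectations are now under $p$. Put $u_t(x)=\mathbb E[u(X_0)\mid X_t=x]$. Then $\tilde p_t=(1+mu_t)p_t$, and
$$\mathcal D_t=-\frac{m\,g_t'u_t'}{1+mu_t},\qquad u_t'(x)=\frac{k_t}{\sigma_t^2}\mathrm{Cov}\big(u(X_0),X_0\mid X_t=x\big).$$
In particular, $\|\mathcal D_t\|_{L^2(\tilde p_t)}\le3m\|g_t'u_t'\|_{L^2(p_t)}$.

Let $t\le2$. The posterior is $1/(2\sigma_t^2)$-strongly log-concave, so its Poincaré constant is at most $2\sigma_t^2$. Cauchy–Schwarz gives
$$|u_t'(x)|\le2k_t\,\mathbb E[u'(X_0)^2\mid X_t=x]^{1/2}.$$
By (13) and $A\ge\rho$,
$$\|\mathcal D_t\|_{L^2(\tilde p_t)}\lesssim m/\sqrt{KA}=c_2\eta/A\le c_2\zeta.$$

Let $t\ge2$. From (14) and $|u|\le1$, we get $|u_t'|\lesssim\sqrt K$. We also need a bound that is small at every noise level. Use $|\mathrm{Cov}(u(X_0),X_0\mid X_t)|\le2\mathbb E[|X_0|\mid X_t]$ and $k_t/\sigma_t^2\le2e^{-t}$. With $\varphi_t$ the density of $\mathcal N(0,1-e^{-2t})$, the first estimate in (13) gives
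$$p_t(x)|u_t'(x)|\le4\int|y|\,p(y)\,e^{-t}\varphi_t(x-e^{-t}y)\,dy\lesssim\frac1K.\tag{17}$$
Now integrate over $x_0\sim p$. Use (15) and (17) when $|x_0|\le R$, and use (16) otherwise:
$$\|g_t'u_t'\|_{L^2(p_t)}^2\lesssim\frac1{K^2}\int_{-R}^R\frac{dx_0}{p(x_0)}+R^2K^2\lesssim\frac AK.$$
Thus $\|\mathcal D_t\|_{L^2(\tilde p_t)}\lesssim m\sqrt{A/K}=c_2\eta$.

At all times, $|\mathcal D_t|\lesssim K^{3/2}M^{14}$, which is at most $L$. So (7) holds when $c_2$ is small enough.

*Step 5: separation.* We have $\mathrm{TV}(p,\tilde p)=\frac m2\int|u|p\ge m/8$.

Let $(X,\tilde X)$ be an optimal coupling and $W=W_2(p,\tilde p)$. Since $|u''|\le3/a^2$, Taylor's formula and (13) give
$$\frac m4\le\mathbb E[u(\tilde X)-u(X)]\lesssim\frac W{\sqrt{KA}}+\frac{W^2}{a^2}.$$
Hence $W\gtrsim(m\sqrt{KA})\wedge(a\sqrt m)$. The first quantity is $c_2\eta K$. The square of the second is $c_2\eta\sqrt{KM}\gtrsim\eta^2K^2$, because $\eta\le1$. So $W\gtrsim\eta K\asymp\eta\log A$. ∎

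**Proof of Theorem 2.** The lower bound follows from (12) and Lemma 7 with $A=L$.

The upper bound is the argument of Lyu et al. Put $J_0=\lceil2\log L\rceil$. By (4) and (6), a call at level $J_0$ turns a $W_2$ distance $W$ from $p_\delta$ into a distance of at most $W/2+6\eta J_0$. Starting from $\gamma_d$, after $O(\log(1/h))$ calls the distance is $O(\eta J_0)$. Now apply (5). ∎

### B.3 Proof of the lower bound in Theorem 3

The quadratic term comes from a rare, distant mode.

**Lemma 8.** *Let $C_2$ be a large absolute constant. Suppose $\mu\ge C_2\sqrt{\log(2/\zeta)}$ and $61\mu\le L/\zeta$. There is one profile for which (7) holds for all the laws*
$$(1-m)\mathcal N(0,1)+m\,\mathcal N(\mu,1),\qquad0\le m\le1\wedge\Big(\frac{c_0\eta}{122\mu}\Big)^2.$$

*Proof.* Choose a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\mu/30]$ and $1$ on $[\mu/15,\infty)$, with $\chi'\le60/\mu$. Put
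$$g_t(x)=x+\mu(e^{-\delta}-e^{-t})\chi(x).$$
Then $1\le g_t'\le61$, so $g$ is a profile.

Let $B\in\{0,1\}$ indicate the second component. Since $x+(\log p_t)'(x)=\mu e^{-t}\mathbb E[B\mid X_t=x]$,
$$\mathcal D_t(x)=\mu e^{-t}\,\mathbb E[\chi(x)-Bg_t'(x)\mid X_t=x].$$
The variable $\chi(X_t)-Bg_t'(X_t)$ is bounded by $61$, so $|\mathcal D_t|\le61\mu$. It vanishes if $B=0$ and $X_t\le\mu/30$, and also if $B=1$ and $X_t\ge\mu/15$.

The remaining event has probability at most $e^{-\mu^2/1800}$ for $t\le2$, and at most $e^{-\mu^2/1800}+m$ for all $t$. By conditional Jensen,
$$\|\mathcal D_t\|_{L^2(p_t)}\le61\mu\big(e^{-\mu^2/3600}+\sqrt m\,\mathbf 1_{t>2}\big).$$
The first term is at most $c_0\zeta/2$ for large $C_2$. The second is at most $c_0\eta/2$. ∎

**Proof of the lower bound.** Lemma 7 with $A=\rho\vee A_0$, together with (12), gives
$$\mathcal R_{\rm TV}\gtrsim\eta\sqrt{\log(2\rho)/\rho}=\sqrt{\eta\zeta\log(2\rho)}.$$

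Next take $\mu=C_2\sqrt{\log(2/\zeta)}$ in Lemma 8. Then $61\mu\le L/\zeta$ once $L_0\ge61C_2$. The mixtures have $|(\log p_t)''|\le\mu^2$ and second moment at most $1+\mu^2$, so by (2) they fit the profile. Compare $m=0$ with the largest allowed $m$. These two laws are at TV distance at least $m/2\gtrsim\eta^2/\log(2/\zeta)$, and (12) applies again. ∎

### B.4 Proof of the upper bound in Theorem 3

**Lemma 9.** *Let $\pi$ be a smooth positive density with $\|\nabla^2\log\pi\|_{\rm op}\le L_s$. Let $P_t$ be the semigroup of $dZ_t=\nabla\log\pi(Z_t)\,dt+\sqrt2\,dB_t$, where $B_t$ is Brownian motion. For every law $q$ and every $\tau\ge1/L_s$,*
$$\mathrm{TV}(qP_\tau,\pi)\lesssim\frac{W_2(q,\pi)}{\sqrt\tau}+L_sW_2^2(q,\pi).$$

*Proof.* Let $\phi$ be smooth and compactly supported, with $|\phi|\le1$. The semigroup is self-adjoint on $L^2(\pi)$, so the spectral theorem gives
$$\|\nabla P_\tau\phi\|^2_{L^2(\pi)}\le\sup_{x\ge0}xe^{-2\tau x}\le1/\tau.$$

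The reverse local Poincaré inequality under curvature at least $-L_s$ (Bakry et al., 2014, Theorem 4.7.2) states that
$$P_tF^2-(P_tF)^2\ge L_s^{-1}(1-e^{-2L_st})\,|\nabla P_tF|^2.$$
Hence, for bounded continuous $F$,
$$\|\nabla P_tF\|_\infty\lesssim\big(t^{-1/2}\vee L_s^{1/2}\big)\|F\|_\infty.\tag{18}$$

Fix a unit vector $e$. Put $v_t=\partial_eP_t\phi$ and $b_t=\langle\nabla^2\log\pi\,e,\nabla P_t\phi\rangle$. Then $\partial_tv_t=(\Delta+\nabla\log\pi\cdot\nabla)v_t+b_t$. For $t\ge r:=1/(2L_s)$, (18) gives $\|v_t\|_\infty\lesssim L_s^{1/2}$ and $\|b_t\|_\infty\lesssim L_s^{3/2}$. Since both are bounded, Itô's formula yields
$$v_\tau=P_rv_{\tau-r}+\int_0^rP_tb_{\tau-t}\,dt.$$
Apply (18) to each term. The Lipschitz constant of $v_\tau$ is then at most a constant times $L_s+L_s^{3/2}\int_0^rt^{-1/2}dt$. So $\|\nabla^2P_\tau\phi\|_{\rm op}\lesssim L_s$.

For an optimal coupling $X\sim\pi$, $Y\sim q$, Taylor's formula now gives
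$$\big|\mathbb E[P_\tau\phi(Y)-P_\tau\phi(X)]\big|\lesssim W_2(q,\pi)/\sqrt\tau+L_sW_2^2(q,\pi).$$
Use $\pi P_\tau=\pi$ and take the supremum over $\phi$. ∎

**The sampler.** Put $J_1=1\vee\lceil2\log\rho\rceil\le J_0$, $W=6J_1\eta$ and $\tau=\rho J_1$. Put $r_j=4^{-j}/L_s$, and let $J$ be the last index with $r_J\ge h$.

1. Run the $W_2$ sampler of Theorem 2.
2. Make calls at levels $J_0,J_0-1,\dots,J_1$.
3. Make calls at levels $r_0,\dots,r_J$, omitting the network evaluation in the last call.
4. Put $\hat s=(f_2-e^{h_1}\mathrm{id})/(e^{h_1}-1)$ and $k=\lceil\tau L_s^2d/\zeta^2\rceil$. With $\tau_0=\tau/k$, perform $k$ Langevin steps $x\mapsto x+\tau_0\hat s(x)+\sqrt{2\tau_0}\,\xi$.

The number of evaluations is as stated in the theorem.

**Phases 1 and 2.** Let $E_j$ be the TV distance between $p_{t_{n(j)}}$ and the law of the network input at level $j$ of Phase 2. By (4), (6), Pinsker's inequality and data processing,
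$$E_{J_0}\lesssim J_0e^{-J_0}\eta,\qquad E_j\le E_{j+1}+C(j+1)e^{-j}\eta.$$
Thus $E_{J_1}\lesssim J_1e^{-J_1}\eta\lesssim\zeta$. At a TV cost of $O(\zeta)$, we may therefore assume that Phase 3 starts from $f_{n(J_1)}\sharp p_{t_{n(J_1)}}$. By (4), this law is within $W_2$ distance $W$ of $p_\delta$.

**Phase 3.** We show that, outside an event of small probability, this phase produces a bounded density ratio while keeping the $W_2$ error of order $W$.

Let $\hat X_j$ be the noised sample at level $r_j$, and let $\pi_j=p_{t_{n(r_j)}}$. Let $\nu_0$ be the law of $\hat X_0$. For $j\ge1$, let $\nu_j$ be the law that $\hat X_j$ would have if $\hat X_{j-1}$ had law $\pi_{j-1}$. By (4) and (6),
$$\mathrm{KL}(\nu_0\|\pi_0)\le\frac{L_sW^2}4,\qquad\mathrm{KL}(\nu_j\|\pi_j)\le\frac{(6\eta r_{j-1})^2}{4r_j}\lesssim4^{-j}L_sW^2.$$

For the analysis only, let the run survive step $j$ with probability
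$$1\wedge\frac{(1+2^{-j})\,\pi_j(\hat X_j)}{\nu_j(\hat X_j)},$$
using independent randomness. Let $G_j$ be the event of survival through step $j$, and let $G_{-1}$ be the whole space. By induction, the law of $\hat X_j$ restricted to $G_j$ is at most $\prod_{i\le j}(1+2^{-i})\,\pi_j\le e^2\pi_j$.

For $0<\theta\le1$ and $x\ge0$, we have $(x-1-\theta)_+\le\frac4\theta(x\log x-x+1)$. This follows from $x\log x-x+1\ge(x-1)^2/(2x)$ for $x\ge1$. Therefore
$$\mathbb P(G_{j-1}\setminus G_j)\le e^2\int\big(\nu_j-(1+2^{-j})\pi_j\big)_+\lesssim2^j\,\mathrm{KL}(\nu_j\|\pi_j).$$
Summing over $j$ gives $\mathbb P(G_J^c)\lesssim L_sW^2$.

Couple $\hat X_0$ with $X_0^\ast\sim\pi_0$ at $L^2$ distance at most $W$. Evolve $X_j^\ast$ with the same noises but with the exact consistency functions, so that $X_j^\ast\sim\pi_j$. By Grönwall's inequality, $f^{\rm ex}_{n(r_j)}$ is $e^{4L_sr_j}$-Lipschitz. Put $a_j=\|(\hat X_j-X_j^\ast)\mathbf 1_{G_j}\|_{L^2}$. The density bound on $G_j$ and (4) give
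$$a_{j+1}\le e^{4L_sr_j}a_j+6e\,\eta r_j.$$
Since $\sum_jL_sr_j\le4/3$, it follows that $a_J\lesssim W$.

Let $q$ be the law of $\hat X_J\mathbf 1_{G_J}+X_J^\ast\mathbf 1_{G_J^c}$, and let $\pi=p_{t_2}$. Using (5), we have shown that
$$\mathrm{TV}(\mathrm{law}(\hat X_J),q)\lesssim L_sW^2,\qquad q\le9\pi_J,\qquad W_2(q,\pi)\lesssim W,\qquad\mathrm{TV}(\pi_J,\pi)\lesssim\zeta.\tag{19}$$

**Phase 4.** Since $f_1=\mathrm{id}$, Assumptions 3 and 4 give $\|\hat s-\nabla\log\pi\|_{L^2(\pi)}\le\zeta$. Let $\hat P$ be the kernel of this phase, and let $Z_t$ be the stationary diffusion of Lemma 9. Within one step, $\mathbb E|Z_t-Z_{t'}|^2\lesssim d\tau_0$. Both drifts are Lipschitz, so Girsanov's theorem gives
$$\int\mathrm{KL}\big(P_\tau(x,\cdot)\,\|\,\hat P(x,\cdot)\big)\,\pi(dx)\le\frac14\int_0^\tau\mathbb E\big|\nabla\log\pi(Z_t)-\hat s(Z_{\tau_0\lfloor t/\tau_0\rfloor})\big|^2dt.$$
The right side is $O(\tau(\zeta^2+L_s^2d\tau_0))=O(\tau\zeta^2)$. By (19), Pinsker's inequality and Jensen's inequality,
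$$\mathrm{TV}(q\hat P,qP_\tau)\le9\int\mathrm{TV}\big(\hat P(x,\cdot),P_\tau(x,\cdot)\big)\,\pi(dx)+9\,\mathrm{TV}(\pi_J,\pi)\lesssim\zeta\sqrt\tau.$$

Combine this with Lemma 9, (19), (5) and the $O(\zeta)$ cost of Phase 2. The TV distance from the output to $p$ is at most a constant times
$$\zeta\sqrt\tau+\frac W{\sqrt\tau}+L_sW^2=7\sqrt{\eta\zeta J_1}+36L_s\eta^2J_1^2.$$
Since $J_1\asymp\log(2\rho)$, the upper bound follows. ∎

### B.5 Proofs of Corollary 4 and Theorem 5

**Proof of Corollary 4.** Here $\eta=1/L$, $\rho=L$ and $L_s\asymp\log L$. The condition $L_s^2\eta^2\rho\log^3(2\rho)\le1$ holds for large $L$, so Theorem 3 gives the first claim.

Theorem 2 of S. Chen et al. (2023a) applies under Assumptions 1–3, on a uniform grid with step $h\lesssim1/L_s$. It states that DDPM has TV error at most a constant times
$$\sqrt{\mathrm{KL}(p\|\gamma_d)}\,e^{-T}+\big(L_s\sqrt{dh}+L_sm_2h+\varepsilon_{\rm sc}\big)\sqrt T.$$
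The Gaussian log-Sobolev inequality gives $\mathrm{KL}(p\|\gamma_d)\le L_sd+m_2^2\lesssim L$, so the first term is $O(L^{-5/2})$. By Assumption 6, the second is $O(\varepsilon\sqrt{\log L})$. ∎

**Proof of Theorem 5.** For part 1, choose a smooth function $\vartheta$ that vanishes on $[0,2]$, has derivative in $[0,1]$, and satisfies $\vartheta(T)\ge T-3$. Put $g_t(x)=x+c_0\eta\,\vartheta(t)$.

For $p=\gamma_1$, the defect is $c_0\eta\,\dot\vartheta(t)$. Since $\eta\le L\zeta\le L/\zeta$, this law fits $g$, and Lemma 6 gives an admissible triple. By (8) and $\psi\ge0$, the first coordinate of $f_N\sharp\gamma_d$ has mean at least $c_0\eta(T-3)\gtrsim T\eta$. The $W_2$ distance is at least the difference of the means.

For part 2, take $C_2\ge122/c_0$. Then $61\mu\le\eta\le L/\zeta$, and Lemma 8 allows both $m=0$ and $m=1$. These two Gaussians have $1$-Lipschitz scores and meet the moment bound, so they fit one profile. Lemma 6 gives them a common student. They are at $W_2$ distance $\mu$, so any single output law is at distance at least $\mu/2$ from one of them. ∎
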